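# THE COST OF POINT SAMPLING FOR HIGH-DIMENSIONAL RANDOM FIELDS UNDER SACKS–YLVISAKER CONDITIONS

Claude

*Autonomous unpublished manuscript*

> Consider a random field whose covariance is the $d$th tensor power of a kernel satisfying the Sacks–Ylvisaker conditions of order $r$, with zero initial conditions if $r\ge1$. We show that $L_2$-approximation with relative error $\varepsilon\le1/2$ requires $\Theta(1+\sqrt{d/\log(1/\varepsilon)})$ times as many point samples as Karhunen–Loève coefficients, uniformly in $d$ and $\varepsilon$. We find the exact constant when $\varepsilon\to0$ and $\log(1/\varepsilon)=o(d)$.

*Key words and phrases.* Random fields, optimal designs, standard information, lower bounds.

## 1. Introduction

We compare two ways of observing a zero mean measurable random field $Y$ on $D=[0,1]^d$ with covariance kernel
$$K_d(s,t)=\prod_{j=1}^dK(s_j,t_j).$$
The continuous kernel $K$ is scaled so that $\int_0^1K(t,t)\,dt=1$. Thus $E\|Y\|_2^2=1$, and all errors are relative errors.

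The first way is to sample $Y$ at a design $t_1,\dots,t_n\in D$. A linear estimator and its error are then
$$A_n(Y)=\sum_{i=1}^nY(t_i)\,g_i,\qquad e(A_n)=\big(E\|Y-A_n(Y)\|_2^2\big)^{1/2},$$
where $g_i\in L_2(D)$. Let $n^{\rm std}(\varepsilon,d)$ be the least $n$ for which $e(A_n)\le\varepsilon$ can be achieved.

The second way is to observe arbitrary linear functionals of $Y$. Here the Karhunen–Loève coefficients are optimal; see Micchelli and Wahba (1981). If $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $K_d$, the number of functionals needed is
$$n^{\rm all}(\varepsilon,d)=\min\Big\{n:\sum_{i>n}\lambda_i\le\varepsilon^2\Big\}\le n^{\rm std}(\varepsilon,d).$$

Ritter, Wasilkowski and Woźniakowski (1995), cited below as RWW, determined the order of the minimal errors under Sacks–Ylvisaker conditions. Their Corollary 3 says that point samples lose only a constant factor. By their rates, $n^{\rm std}/n^{\rm all}$ is bounded for each fixed $d$. They leave the dependence on $d$ unspecified, and their Remark 5 notes that multivariate designs were known to be optimal only up to constants.

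For large $d$, the quantity $n^{\rm all}$ is well understood. Let $\mu_i$ be the eigenvalues of $K$, and put
$$h_i=-\log\mu_i,\qquad a=\sum_i\mu_ih_i,\qquad\sigma^2=\sum_i\mu_i(h_i-a)^2 .$$
Refining work of Lifshits and Tulyakova (2006), Serdyukova (2010) found the asymptotics of $n^{\rm all}$ for fixed $\varepsilon$. Its order is
$$d^{-1/2}\exp(ad+\sigma q\sqrt d),\tag{1.1}$$
where $q$ is the standard normal quantile of order $1-\varepsilon^2$.

For point samples there are upper bounds in which the error may grow by a constant factor. Lifshits and Zani (2015) reach the error $\sqrt3\,\varepsilon$ with $O(n^{\rm all}(\varepsilon,d)\log(1/\varepsilon))$ points. Volume sampling removes the logarithm; see Belhadji, Bardenet and Chainais (2020) and Remark 1. Bounds of this kind show that both types of observation have the same tractability properties; see Hickernell, Wasilkowski and Woźniakowski (2008) and Lu and Wang (2022). Krieg and Ullrich (2026) survey optimal sampling more generally. By (1.1), however, a constant factor in $\varepsilon$ is worth a factor $e^{c\sqrt d}$ in the sample size. We know of no earlier lower bound on $n^{\rm std}/n^{\rm all}$ for these fields that grows with $d$.

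We determine the order of this ratio for all $d$ and all $\varepsilon\le1/2$. Our assumption on $K$ is that of Theorem 2 in RWW: the Sacks–Ylvisaker conditions of some order $r$, with zero initial conditions if $r\ge1$. We prove that
$$\frac{n^{\rm std}(\varepsilon,d)}{n^{\rm all}(\varepsilon,d)}\asymp1+\sqrt{\frac d{\log(1/\varepsilon)}},$$
with constants that depend only on $K$. Hence point samples lose a bounded factor in sample size exactly when $d=O(\log(1/\varepsilon))$. For fixed $\varepsilon\le1/2$, the order of $n^{\rm std}$ is (1.1) without the factor $d^{-1/2}$.

If $\varepsilon\to0$ and $\log(1/\varepsilon)=o(d)$, we prove more precisely that
$$\frac{n^{\rm std}(\varepsilon,d)}{n^{\rm all}(\varepsilon,d)}\sim\frac\sigma2\sqrt{\frac d{\log(1/\varepsilon)}}.$$
In this range, suitable realizations of a determinantal point process have asymptotically minimal size among all designs. For the Wiener sheet, $a\approx0.888$ and $\sigma/2\approx0.819$.

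The main work lies in the lower bounds. Multiplying $Y$ by a known function of modulus one does not change the information in a point sample, but it does move variance between Karhunen–Loève coefficients. We apply $R$ or fewer such multiplications in randomly chosen coordinates. This spreads the variance carried by the eigenvalues in one band $(\tau/e,\tau]$ over about $R$ bands. A trace inequality then shows that $n$ samples capture only about $n/R$ dimensions of the original band. The argument works for $R$ up to the order $\sqrt{d/\log(1/\varepsilon)}$.

Section 2 contains two lemmas on general designs. Section 3 derives the univariate consequences of the Sacks–Ylvisaker conditions, and Section 4 counts the multivariate eigenvalues. The main results are stated and proved in Section 5. Section 6 comments on Gaussian fields.

We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ for $x\lesssim y\lesssim x$. Constants never depend on $d$, $\varepsilon$ or the design. Function spaces are complex, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

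## 2. Designs and reproducing kernel Hilbert spaces

Let $T$ be the integral operator of $K_d$ on $L_2(D)$. In our setting it is injective, so $T^{1/2}$ maps $L_2(D)$ isometrically onto the reproducing kernel Hilbert space $H(K_d)$. Given a design, define
$$V:L_2(D)\to\mathbb C^n,\qquad Vx=\big((T^{1/2}x)(t_i)\big)_{i\le n},$$
and let $P$ be the orthogonal projection onto $(\ker V)^\perp$.

The error of the best linear estimator at a point $t$ is the distance in $H(K_d)$ from $K_d(\cdot,t)$ to the span of the $K_d(\cdot,t_i)$. Integrating its square gives
$$e(A_n)^2=1-\operatorname{tr}(PT).\tag{2.1}$$

Our lower bounds rest on the following lemma.

**LEMMA 1.** *Let $M_1,\dots,M_d$ be bounded invertible operators on $L_2(D)$ such that $VM_j=\Delta_jV$ with unitary matrices $\Delta_j$. Put*
$$\Phi(B)=\frac1{2d}\sum_{j=1}^d\sum_\pm M_j^{\pm1}B\,(M_j^{\pm1})^*,\tag{2.2}$$
*and let $\Psi$ be a finite convex combination of powers of $\Phi$. Suppose that $\Gamma$ is Hilbert–Schmidt, $G$ is bounded and $\Psi^2(\Gamma\Gamma^*)\le G$. Then there is an operator $X$ with*
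$$P\Gamma=PG^{1/2}X,\qquad\|X\|_{\rm HS}^2\le n.$$

**PROOF.** Define the map $\Psi_0$ on $n\times n$ matrices in the same way as $\Psi$, with $\Delta_j$ in place of $M_j$. Then $V\Psi(B)V^*=\Psi_0(VBV^*)$. The map $\Psi_0$ is an average of unitary conjugations, and $\operatorname{tr}(A\Psi_0(B))=\operatorname{tr}(\Psi_0(A)B)$.

Let $A=V\Gamma\Gamma^*V^*$ and $C=VGV^*$. For $\delta>0$ we have $C+\delta I\ge\Psi_0(\Psi_0(A)+\delta I)$. Matrix inversion is decreasing and convex, so
$$\operatorname{tr}\big(A(C+\delta I)^{-1}\big)\le\operatorname{tr}\big(A\,\Psi_0((\Psi_0(A)+\delta I)^{-1})\big)=\operatorname{tr}\big(\Psi_0(A)(\Psi_0(A)+\delta I)^{-1}\big)\le n.$$
Letting $\delta\to0$ shows that $\operatorname{ran}V\Gamma\subset\operatorname{ran}C$ and $\operatorname{tr}(AC^+)\le n$, where $C^+$ is the pseudoinverse. The operator $X=G^{1/2}V^*C^+V\Gamma$ satisfies $VG^{1/2}X=V\Gamma$ and $\|X\|_{\rm HS}^2=\operatorname{tr}(AC^+)$. □

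If the $\Delta_j$ are diagonal and all entries of $A$ equal one, the trace inequality above is an instance of the variant of Schur's product theorem due to Vybíral (2020). Hinrichs, Krieg, Novak and Vybíral (2021) used that theorem to prove lower bounds for integration.

The upper bounds come from a known volume sampling argument. See Deshpande, Rademacher, Vempala and Wang (2006), Belhadji, Bardenet and Chainais (2020) and Dereziński, Khanna and Mahoney (2020). We include the short proof.

**LEMMA 2.** *Let $\kappa>0$, $\bar n=\sum_i\lambda_i/(\lambda_i+\kappa)$ and $z>\sqrt{\bar n}$. Some design with at most $\bar n+z$ points has squared error at most $\kappa\bar n/(1-\bar n/z^2)$.*

**PROOF.** Choose $n\ge0$ and $t_1,\dots,t_n$ at random, with density proportional to $\kappa^{-n}\det(K_d(t_i,t_j))/n!$. The integral of $\det(K_d(t_i,t_j))/n!$ over $D^n$ is the $n$th elementary symmetric function of the $\lambda_i$. Hence $n$ is distributed as a sum of independent Bernoulli variables with means $\lambda_i/(\lambda_i+\kappa)$.

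The squared error at $t$ is the determinant for $t_1,\dots,t_n,t$ divided by that for $t_1,\dots,t_n$. The expected squared error is therefore $\kappa\bar n$. By Chebyshev's inequality, $n\le\bar n+z$ with probability at least $1-\bar n/z^2$. Condition on this event. □

## 3. Multipliers in the univariate case

Let $r\in\mathbb N_0$ and $L=K^{(r,r)}$. The Sacks–Ylvisaker conditions of order $r$, in the form used by RWW, are as follows.

(A) $K\in C^{r,r}([0,1]^2)$. On each of the open triangles $s<t$ and $s>t$, the kernel $L$ has continuous derivatives up to order two, which extend continuously to the closed triangle. Subscripts $-$ and $+$, respectively, indicate the extension used on the diagonal.

(B) The $C^1$ function $\alpha(s)=L_-^{(1,0)}(s,s)-L_+^{(1,0)}(s,s)$ is positive on $[0,1]$.

(C) The functions $L_+^{(2,0)}(s,\cdot)$, $0\le s\le1$, form a bounded subset of $H(L)$.

From now on we assume:

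(H) $K$ satisfies (A), (B), (C), and $K^{(0,k)}(\cdot,0)=0$ for $0\le k<r$.

Examples are the Brownian bridge, the Ornstein–Uhlenbeck process and the $r$-fold integrated Brownian motion.

Put $\ell=r+1$ and $p=2\ell$. Let $W^s$ be the $L_2$-Sobolev space on $(0,1)$, and let $W_0^s$ be the closure of $C_c^\infty(0,1)$ in it. We use two facts from Theorem 1 and Corollary 1 of RWW and their proofs:

- $W_0^\ell\subset H(K)\subset W^\ell$, and the norm of $H(K)$ is equivalent to the Sobolev norm.
- The map $f\mapsto f^{(r)}$ is an isometry from $H(K)$ onto $H(L)$, which is a closed subspace of $W^1$ containing $W_0^1$.

In particular, the integral operator $\rho$ of $K$ is injective. Let $\varphi_i$ be a real orthonormal basis of eigenfunctions, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$.

Fix a smooth function $\psi$ that equals $0$ on $[0,1/3]$, equals $2\pi$ on $[2/3,1]$, and increases strictly on $J=(1/3,2/3)$. Let $U$ be multiplication by $e^{\mathrm i\psi}$, and put $M=\rho^{-1/2}U\rho^{1/2}$.

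**LEMMA 3.** (i) *The sequence $i^p\mu_i$ has a finite positive limit.*

(ii) *The operators $M^{\pm1}$ are bounded on $L_2$. The maps $\omega\mapsto\rho^{\mathrm i\omega}M^{\pm1}\rho^{-\mathrm i\omega}$ are smooth on $\mathbb R$ in operator norm.*

**PROOF.** For real $f\in W_0^1$ and $g=L(\cdot,t)$, integration by parts on both sides of $t$, as in RWW, gives
$$\langle f,g\rangle_L-\int_0^1\frac{f'g'}\alpha=\int_0^1f(s)\Big((1/\alpha)'(s)\,g'(s)+\frac{\langle L_+^{(2,0)}(s,\cdot),g\rangle_L}{\alpha(s)}\Big)ds.$$
By (C), linearity and density, the left side is $O(\|f\|_2\|g\|_L)$ for all $g\in H(L)$. A general $f\in H(L)$ differs from an element of $W_0^1$ by a function of norm $O(|f(0)|+|f(1)|)$. For such $f$ the left side is thus $O(\|f\|_\infty\|g\|_L)$. Applying this to $r$th derivatives and using the Sobolev embedding, we obtain
$$\Big|\langle f,g\rangle_K-\int_0^1\frac{f^{(\ell)}\,\overline{g^{(\ell)}}}\alpha\Big|\lesssim\|f\|_{W^{\ell-1/4}}\|g\|_{W^\ell},\qquad f,g\in H(K).\tag{3.1}$$

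The embedding $W^\ell\subset W^{\ell-1/4}$ is compact. Hence the ratio of the two quadratic forms in (3.1) is as close to one as we wish on a subspace of finite codimension in $W_0^\ell$. Part (i) follows from the minimax principle and Weyl's law for the form $\int|f^{(\ell)}|^2/\alpha$ on $W_0^\ell$, whose $i$th eigenvalue is asymptotic to a positive multiple of $i^p$; see Birman and Solomjak (1980).

For (ii), let $\mathcal H_s$ be the space with norm $\|\rho^{-(1+s)/2}f\|_2$, and let $\delta=1/(4\ell)$. Then $\mathcal H_0=H(K)$ and $\mathcal H_{-1}=L_2$. The space $\mathcal H_\delta$ is dual to $\mathcal H_{-\delta}$ under $\langle\cdot,\cdot\rangle_K$. Interpolating the inclusions $W_0^\ell\subset H(K)\subset W^\ell$ with $L_2$ gives continuous embeddings
$$W_0^{\ell-1/4}\subset\mathcal H_{-\delta}\subset W^{\ell-1/4};\tag{3.2}$$
see Lions and Magenes [(1972), Chapter 1].

Let $g\in\mathcal H_\delta$. By (3.1) and the first embedding, the $\ell$th distributional derivative of $g^{(\ell)}/\alpha$ is a bounded functional on $W_0^{\ell-1/4}$. Since $\alpha\in C^1$, it follows that $g\in W^{\ell+1/4}_{\rm loc}$. Thus $g_1=(e^{\pm\mathrm i\psi}-1)g$ belongs to $W^{\ell+1/4}$ and has compact support in $(0,1)$. By (3.1) and the second embedding, $\langle\cdot,g_1\rangle_K$ is bounded on $\mathcal H_{-\delta}$, so $g_1\in\mathcal H_\delta$.

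The closed graph theorem now shows that $U^{\pm1}$ is bounded on $\mathcal H_\delta$. It is also bounded on $L_2$. By the three lines theorem, $\rho^{-z}U^{\pm1}\rho^z$ is bounded and analytic for $0<\operatorname{Re}z<(1+\delta)/2$. This strip contains the line $\operatorname{Re}z=1/2$. □

We associate a random walk with $U$. For $\beta>1/p$ let $\zeta(\beta)=\sum_i\mu_i^\beta$ and $\rho_\beta=\rho^\beta/\zeta(\beta)$. Put
$$w(\omega)=\frac12\sum_\pm\rho^{\mathrm i\omega}M^{\pm1}\rho^{-\mathrm i\omega}(M^{\pm1})^*.$$
The matrix $U_{ij}=\langle U\varphi_j,\varphi_i\rangle$ is symmetric and unitary, and
$$\operatorname{tr}(\rho_\beta w(\omega))=\frac1{\zeta(\beta)}\sum_{i,j}\mu_i^{\beta-1}\mu_j|U_{ij}|^2e^{-\mathrm i\omega(h_i-h_j)}=\gamma_\beta\,Ee^{-\mathrm i\omega\xi_\beta}.\tag{3.3}$$
The last equality defines a number $\gamma_\beta>0$ and the law of a real random variable $\xi_\beta$. This law is continuous in $\beta$ in total variation, and its set of atoms does not depend on $\beta$. By Lemma 3, all $\omega$-derivatives of (3.3) exist and are jointly continuous in $(\beta,\omega)$.

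**LEMMA 4.** *We have $Ee^{-\mathrm i\omega\xi_\beta}\ne1$ for $\omega\ne0$. Moreover, $\nu=E\xi_1>0$, and $\gamma_{1-\theta}=1+\nu\theta+O(\theta^2)$ as $\theta\to0$.*

**PROOF.** Suppose that $Ee^{-\mathrm i\omega\xi_\beta}=1$ with $\omega\ne0$. By (3.3), $\rho^{\mathrm i\omega}$ commutes with $U$. It then commutes with the spectral projections of $U$, which include multiplication by the indicator of any Borel subset of $J$. So $\rho^{\mathrm i\omega}$ acts on $L_2(J)$ as multiplication by a function.

This function lies in $W^1_{\rm loc}(J)$, because $\rho^{\mathrm i\omega}$ preserves $H(K)$. It takes only countably many values outside a null set, because $\rho^{\mathrm i\omega}$ has pure point spectrum. Its derivative therefore vanishes almost everywhere, and it is constant. Hence $L_2(J)$ lies in the closed span of those $\varphi_i$ for which $h_i$ belongs to one arithmetic progression.

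By the minimax principle applied to $W_0^\ell(J)$, the $n$th largest of the corresponding eigenvalues is $\gtrsim n^{-p}$. So these indices have positive lower density. But Lemma 3(i) shows that an eigenvalue $\mu$ has multiplicity $o(\mu^{-1/p})$. Summing along the progression gives density zero, a contradiction.

In particular, $\xi_1$ is not identically zero. Since $\gamma_1=1$, symmetry gives
$$\nu=\tfrac12\sum_{i,j}|U_{ij}|^2(\mu_j-\mu_i)(h_i-h_j)>0.$$
Finally, the derivative of $\gamma_{1-\theta}$ at $\theta=0$ is $\sum_{i,j}\mu_j|U_{ij}|^2h_i-a=\nu$. □

Fix $\beta_0\in[3/4,1)$ such that $E\xi_\beta\ge\nu/2$ and $\gamma_\beta\ge1$ on $[\beta_0,1]$. Write $\Lambda_\beta f(v)=Ef(v-\xi_\beta)$.

Let $\mathcal B$ be the set of nonnegative Schwartz functions with compactly supported Fourier transform. Every nonnegative, piecewise continuous function of compact support has majorants in $\mathcal B$ with integrals arbitrarily close to its own. To see this, convolve a continuous majorant with a narrow kernel from $\mathcal B$, and add a small multiple of an element of $\mathcal B$ that is positive on the support.

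The next lemma is a form of the renewal theorem. We use the Fourier method of Feller and Orey (1961).

**LEMMA 5.** *Let $b\in\mathcal B$, $\beta\in[\beta_0,1]$ and $f_s=\sum_{j\ge s}\Lambda_\beta^jb$ for $s\in\mathbb N_0$. Then*
$$f_s(v)=f_s(0)+\int_{-\omega_0}^{\omega_0}g_s(\omega)\frac{e^{\mathrm i\omega v}-1}\omega\,d\omega\tag{3.4}$$
*with smooth $g_s$. The quantities $\omega_0$, $\|g_s\|_\infty$ and $\|f_s\|_\infty$ are bounded independently of $s$ and $\beta$. For any $A,\delta>0$ there is an $s_0$ such that, for all $\beta$ close enough to $1$,*
$$\nu f_{s_0}\le\delta\ \text{ on }[-A,A],\qquad\nu f_{s_0}\le\int b+\delta\ \text{ on }\mathbb R.\tag{3.5}$$

**PROOF.** Write $b(v)=\int\hat b(\omega)e^{\mathrm i\omega v}d\omega$. By Lemma 4, the function
$$g(\omega)=\frac{\omega\,\hat b(\omega)}{1-Ee^{-\mathrm i\omega\xi_\beta}}$$
is smooth and compactly supported. It depends continuously on $\beta$ in the $C^1$ norm. Hence
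$$f(v)=\frac{\int b}{2E\xi_\beta}+{\rm p.v.}\!\int g(\omega)e^{\mathrm i\omega v}\frac{d\omega}\omega$$
is bounded and continuous, and depends continuously on $\beta$ in the supremum norm.

We have $f-\Lambda_\beta f=b$. The Riemann–Lebesgue lemma gives $f(-\infty)=0$ and $f(+\infty)=\int b/E\xi_\beta$. By the law of large numbers, $\Lambda_\beta^sf\to0$ pointwise. Thus $f_s=\Lambda_\beta^sf$, these functions decrease to zero, and (3.4) holds with $g_s=g\cdot(Ee^{-\mathrm i\omega\xi_\beta})^s$.

For $\beta=1$, Dini's theorem and the limits of $f$ give (3.5) with $\delta/2$ in place of $\delta$. Continuity in $\beta$ completes the proof. □

## 4. Eigenvalues in the multivariate case

The operator $T=\rho^{\otimes d}$ has eigenfunctions $\varphi_k=\bigotimes_j\varphi_{k_j}$ and eigenvalues $e^{-h(k)}$, where $k\in\mathbb N^d$ and $h(k)=\sum_jh_{k_j}$. Following Lifshits and Tulyakova (2006), we treat $h$ as a sum of independent variables. To cover all $\varepsilon$ we add exponential tilting, as in Bahadur and Ranga Rao (1960).

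Under $\mathbb P_\beta$, let the $k_j$ be independent with probabilities $\mu_i^\beta/\zeta(\beta)$. Their common mean $a(\beta)=\mathbb E_\beta h_{k_j}$ decreases continuously from $\infty$ to $a$ on $(1/p,1]$. For $0<\varepsilon\le1/2$ put
$$N=n^{\rm all}(\varepsilon,d),\qquad\tau=\lambda_N=e^{-u},\qquad t_N=\sum_{i>N}\lambda_i.$$
Then
$$\mathbb P_1(h>u)\le t_N\le\varepsilon^2<\mathbb P_1(h\ge u).\tag{4.1}$$
For large $d$, the central limit theorem and $\varepsilon^2\le1/4$ give $u\ge ad+\sigma\sqrt d/2$. We can therefore define $\beta\in(1/p,1)$ and $\theta$ by
$$u=d\,a(\beta),\qquad\theta=1-\beta,$$
and we have $\theta\gtrsim d^{-1/2}$.

Let $S=-\log T-u$, and let $\Pi_v$ be the spectral projection of $S$ for $[v,v+1)$. For a bounded operator $x$ on $L_2[0,1]$, let $x_j$ be its action on the $j$th variable, and put
$$Z(x)=\frac1d\sum_{j=1}^dx_j-\operatorname{tr}(\rho_\beta x)\,I.$$

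**LEMMA 6.** *There are integers $d_0$ and $v_0$ such that the following hold for $d\ge d_0$ and $0<\varepsilon\le1/2$.*

(i) *$\operatorname{tr}\Pi_v\lesssim e^{\beta v}N$ for all real $v$. In particular, $t_N\lesssim\tau N/\theta$.*

(ii) *Each of $[-v_0,0)$ and $(0,v_0]$ contains $\gtrsim N$ eigenvalues of $S$.*

(iii) *$\|Z(x)\Pi_v\|_{\rm HS}^2\lesssim\|x\|^2e^{\beta v}N/d$ for all real $v$.*

(iv) *$1/\theta\asymp1+\sqrt{d/\log(1/\varepsilon)}$.*

**PROOF.** Let $m=1/(\beta-1/p)\ge1$. Lemma 3(i) gives $\zeta(\beta)\asymp m$ and, for a sufficiently large constant $v_1$,
$$\mathbb P_\beta(y\le h_{k_1}\le y+v_1)\asymp m^{-1}e^{-y/m},\qquad y\ge0.\tag{4.2}$$
So one summand has variance $\asymp m^2$ and third moment $\lesssim m^3$. The Berry–Esseen theorem thus applies with error $O(d^{-1/2})$, uniformly in $\beta$.

It shows that a sum of at least $d/4$ summands lies in a given interval of length $m$ with probability $\lesssim d^{-1/2}$. Add one more summand and use (4.2). For a sum $h'$ of at least $d/3$ summands this yields
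$$\sup_y\mathbb P_\beta(y\le h'\le y+1)\lesssim\frac1{m\sqrt d}.\tag{4.3}$$
Next let $|y-u|\le\sqrt d$. If $C$ and then $d_0$ are large, the sum of $d-1$ summands lies in $[y-Cm,y]$ with probability $\gtrsim d^{-1/2}$. Together with (4.2), this gives
$$\mathbb P_\beta(y\le h\le y+v_1)\gtrsim\frac1{m\sqrt d}.$$

Counting measure on $\mathbb N^d$ has density $\zeta(\beta)^de^{\beta h}$ with respect to $\mathbb P_\beta$. Hence the bound on $\operatorname{tr}\Pi_v$ and part (ii) hold with $e^{\beta u}\zeta(\beta)^d/(m\sqrt d)$ in place of $N$. Since $\#\{h<u\}<N\le\#\{h\le u\}$, it follows that
$$N\asymp\frac{e^{\beta u}\zeta(\beta)^d}{m\sqrt d}.\tag{4.4}$$
This proves (i) and (ii).

For (iii), divide the coordinates into two nearly equal halves, and write $Z(x)=Z'+Z''$ as the corresponding sum of centered terms. The number $\|Z'\varphi_k\|^2$ depends only on the first half of $k$. Its mean is $\operatorname{tr}(\rho_\beta^{\otimes d}Z'^*Z')\le\|x\|^2/d$, because the mixed terms vanish. Apply (4.3) to the second half and use (4.4). The term $Z''$ is treated in the same way.

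For (iv), put $\mathcal I=\theta a(\beta)-\log\zeta(\beta)$. Then $d\mathcal I/d\theta=\theta\operatorname{Var}_\beta(h_{k_1})$. So $\mathcal I\gtrsim\theta^2$, and $\mathcal I\sim\sigma^2\theta^2/2$ as $\theta\to0$. The density of $\mathbb P_1$ with respect to $\mathbb P_\beta$ is $e^{-d\mathcal I-\theta(h-u)}$. By (4.1),
$$2\log(1/\varepsilon)\ge d\,\mathcal I.\tag{4.5}$$
If $\theta\le1/4$, then $\mathbb P_\beta(0<h-u\le\sqrt d)\gtrsim1$, and (4.1) also gives
$$2\log(1/\varepsilon)\le d\,\mathcal I+\theta\sqrt d+O(1)\lesssim d\theta^2.\tag{4.6}$$
These two inequalities imply (iv). □

**LEMMA 7.** *Let $\varepsilon\to0$ and $d\to\infty$ with $\log(1/\varepsilon)=o(d)$. Then $\theta\to0$, $\theta\sqrt d\to\infty$, and*
$$\frac1\theta\sim\frac\sigma2\sqrt{\frac d{\log(1/\varepsilon)}},\qquad t_N\sim\frac{\tau N}\theta.$$
*Moreover, $N^{-1}\operatorname{tr}g(S)\to\int g(v)e^v\,dv$ for every piecewise continuous $g$ of compact support.*

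**PROOF.** The claims about $\theta$ follow from (4.5) and (4.6).

For the others we use the local limit argument of Stone (1965). Let $\chi_\beta$ be the characteristic function of one centered summand. Since $h_i\to\infty$ and $h_{i+1}-h_i\to0$, the summands are nonlattice. For $\beta$ near $1$, the modulus $|\chi_\beta|$ is therefore bounded away from $1$ on compact sets not containing $0$. Near $0$ it is at most $e^{-c\omega^2}$.

For a Schwartz function $g$ with $\hat g$ of compact support, the substitution $\omega\mapsto\omega/\sqrt d$ now gives
$$\sigma\sqrt{2\pi d}\;\mathbb E_\beta\,g(h-u-v)=\sigma\sqrt{2\pi d}\int\hat g(\omega)e^{-\mathrm i\omega v}\chi_\beta(\omega)^d\,d\omega\to\int g.$$
The convergence is uniform for $|v|\le C/\theta$ with fixed $C$, since $1/\theta=o(\sqrt d)$. Approximation from above and below extends it to piecewise continuous $g$ of compact support. With $N_0=e^{\beta u}\zeta(\beta)^d/(\sigma\sqrt{2\pi d})$, we obtain
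$$\operatorname{tr}g(S-v)=N_0e^{\beta v}\Big(\int g(y)e^y\,dy+o(1)\Big),\qquad|v|\le C/\theta.$$
Sum over unit intervals, using Lemma 6(i) for the remainders. The negative intervals give $N\sim N_0$. The positive ones give $t_N\sim\tau N_0\sum_{v\ge0}e^{-\theta v}$. □

## 5. Multivariate designs in high dimension

Let $\Phi$ be given by (2.2), where $M_j$ is the operator $M$ acting on the $j$th variable. Since $T^{1/2}M_j=U_jT^{1/2}$, Lemma 1 applies to every design, with $\Delta_j=\operatorname{diag}\big(e^{\mathrm i\psi((t_i)_j)}\big)$.

We first show that $\Phi$ acts on functions of $S$ nearly as the random walk does. Lemma 1 needs this in operator norm, so we must cut off the vectors on which the law of large numbers fails. The cutoff $F$ below is a smooth analogue of the typical subspace of quantum information theory.

**PROPOSITION 1.** *Let $d\ge d_0$, $\beta\ge\beta_0$, $\eta\ge d^{-1/2}$ and $b\in\mathcal B$. Let $f_s$ be as in Lemma 5, and let $\gamma=\gamma_\beta$. There is a contraction $F$ such that, for all real $v$ and all integers $0\le s_0\le s_1\le1/\eta$,*
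$$\|(I-F)\Pi_v\|_{\rm HS}^2+\|(I-F^*)\Pi_v\|_{\rm HS}^2\le C\,\frac{e^{\beta v}N}{d\eta^2}\tag{5.1}$$
*and*
$$\sum_{s_0\le s<s_1}\gamma^{-s}\Phi^s\big(F\,b(S-v)F^*\big)\le F\,f_{s_0}(S-v)F^*+Cs_1\eta\,I.\tag{5.2}$$
*The constant $C$ depends only on $K$ and $b$.*

**PROOF.** *The cutoff.* Put $Z_0=Z(w(0))$, and $Z_\omega=Z((w(\omega)-w(0))/\omega)$ for $0<|\omega|\le\omega_0$. By Lemma 3(ii), these are centered averages of uniformly bounded operators. The operator $Z_0$ is self-adjoint. Choose a smooth function $0\le\vartheta\le1$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Define
$$\Omega=Z_0^2+\int_{-\omega_0}^{\omega_0}Z_\omega^*Z_\omega\,d\omega,\qquad F_0=(I+\Omega/\eta^2)^{-1},\qquad F=\vartheta(Z_0/\eta)\,F_0.$$
Both $\|(I-F)x\|$ and $\|(I-F^*)x\|$ are at most $2\|\Omega^{1/2}x\|/\eta$. Thus Lemma 6(iii) gives (5.1).

*Commutators.* The commutators of $M_j^{\pm1}$ with $Z_\omega$ and $Z_\omega^*$ have norm $O(1/d)$, since only the $j$th summand contributes. We also have $\|\Omega^{1/2}F_0\|\le\eta$ and
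$$[M_j^{\pm1},F_0]=-\eta^{-2}F_0[M_j^{\pm1},\Omega]F_0.$$
The product rule and the Cauchy–Schwarz inequality give $\|[M_j^{\pm1},F_0]\|\lesssim1/(d\eta)$. The same bound holds for $\vartheta(Z_0/\eta)$, by Fourier inversion and $\|[x,e^{\mathrm itZ_0}]\|\le|t|\,\|[x,Z_0]\|$. Therefore
$$\|[M_j^{\pm1},F]\|\lesssim1/(d\eta)\le\eta.\tag{5.3}$$

*One step.* Nothing below depends on the additive constant in $S$, so we take $v=0$. By the definition of $w$ and (3.3),
$$\Phi(e^{\mathrm i\omega S})=e^{\mathrm i\omega S}\big(\gamma\,Ee^{-\mathrm i\omega\xi_\beta}+Z(w(\omega))\big).$$
Insert this in (3.4), first omitting $|\omega|<\delta$ and then letting $\delta\to0$ in the strong operator topology. The result is
$$\Phi(f_s(S))-\gamma f_{s+1}(S)=f_s(S)Z_0+\int_{-\omega_0}^{\omega_0}g_s(\omega)e^{\mathrm i\omega S}Z_\omega\,d\omega.$$
The right side maps $x$ to a vector of norm $O(\|\Omega^{1/2}x\|)$. Its product with $F^*=F_0\vartheta(Z_0/\eta)$ thus has norm $O(\eta)$. Put $G_s=Ff_s(S)F^*\ge0$. Using (5.3), we obtain
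$$\gamma^{-1}\Phi(G_s)=G_{s+1}+E_s,\qquad\|E_s\|\lesssim\eta,\tag{5.4}$$
uniformly in $s$.

*Propagation of the errors.* Let $Q_y$ be the spectral projection of $Z_0$ for $[-y,y]$. The summands of $Z_0$ commute and have norm $O(1/d)$, and $M_j$ commutes with all but one of them. Hence $M_j^{\pm1}$ maps $\operatorname{ran}Q_y$ into $\operatorname{ran}Q_{y+C/d}$.

Suppose that $B$ is self-adjoint and supported in $Q_y$, meaning that $B=Q_yBQ_y$. Then $\Phi(B)$ is supported in $Q_{y+C/d}$. Compressing the inequalities
$$\pm\Phi(B)\le\|B\|\,\Phi(I)=\|B\|(\gamma I+Z_0)$$
to this subspace gives $\|\Phi(B)\|\le(\gamma+y+C/d)\|B\|$.

Each $E_s$ is supported in $Q_{2\eta+C/d}$. During $1/\eta$ further steps the support parameter stays $O(\eta)$, since $1/(d\eta)\le\eta$. Consequently,
$$\|\gamma^{-j}\Phi^j(E_s)\|\le(1+C\eta)^j\|E_s\|\lesssim\eta,\qquad j\le1/\eta.\tag{5.5}$$

*Summation.* By (5.4), $Fb(S)F^*=G_0-\gamma^{-1}\Phi(G_0)+E_0$. The sum in (5.2) therefore telescopes. By (5.5), it is at most $\gamma^{-s_0}\Phi^{s_0}(G_0)+Cs_1\eta I$. By (5.4) and (5.5), the first term differs from $G_{s_0}$ by $O(s_0\eta)$ in norm. □

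**THEOREM 1.** *Let $K$ satisfy* (H). *There are constants $0<c\le C$, depending only on $K$, such that for all $d\ge1$ and $0<\varepsilon\le1/2$,*
$$c\Big(1+\sqrt{\frac d{\log(1/\varepsilon)}}\Big)\le\frac{n^{\rm std}(\varepsilon,d)}{n^{\rm all}(\varepsilon,d)}\le C\Big(1+\sqrt{\frac d{\log(1/\varepsilon)}}\Big).$$

**PROOF.** For each $d<d_0$, both minimal errors are of order $n^{-r-1/2}(\log n)^{(d-1)(r+1)}$ by Theorem 2 and (4.13) of RWW. This gives the claim for these $d$. Let $d\ge d_0$. By Lemma 6(iv), we must show that $n^{\rm std}\asymp N/\theta$.

*Upper bound.* Apply Lemma 2 with $\kappa=\tau/x$, where $x\ge1$. We have
$$\kappa\bar n=t_N+\sum_{i\le N}\frac{\lambda_i\kappa}{\lambda_i+\kappa}-\sum_{i>N}\frac{\lambda_i^2}{\lambda_i+\kappa}.\tag{5.6}$$
The first sum is at most $\tau N/x$. By Lemma 6(ii), the second is $\gtrsim\tau N$, uniformly in $x$. Fix a large $x$. Since $t_N\lesssim\tau N/\theta$, we get $\kappa\bar n\le(1-c_1\theta)t_N$ for some $c_1\in(0,1)$, and $\bar n\lesssim N/\theta$.

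Take $z=C_1N/\theta$ with $C_1$ so large that $\bar n/z^2\le c_1\theta$. Lemma 2 gives a design of size $O(N/\theta)$ with squared error at most $t_N\le\varepsilon^2$.

*Lower bound.* If $\beta<\beta_0$, the inequality $n^{\rm std}\ge N$ suffices. Let $\beta\ge\beta_0$, and fix $y_0\ge1$ with $y_0\theta\ge d^{-1/2}$ for all admissible $d$ and $\varepsilon$. We claim that every $n$-point design satisfies
$$\operatorname{tr}(P\Pi_v)\lesssim n\theta y+e^{\beta v}N/y^2,\qquad v\in\mathbb R,\ y\ge y_0.\tag{5.7}$$

Put $\eta=y\theta$. If $\eta>1/2$, the claim follows from $\operatorname{tr}P\le n$. Otherwise let $R=\lfloor1/(2\eta)\rfloor$ and $\Psi=R^{-1}\sum_{s<R}\Phi^s$. Apply Proposition 1 with a fixed $b\in\mathcal B$ that is at least $1$ on $[0,1]$. Lemma 4 gives $\gamma^{2R}\lesssim1$, so
$$\Psi^2(F\Pi_vF^*)\le\frac1R\sum_{s<2R}\Phi^s\big(Fb(S-v)F^*\big)\le C\eta I.$$
Lemma 1 yields $\|PF\Pi_v\|_{\rm HS}^2\lesssim n\eta$. Together with (5.1) and $d\theta^2\gtrsim1$, this proves (5.7).

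Now suppose that the design achieves error $\varepsilon$. By (2.1) and (4.1), $\operatorname{tr}(PT)\ge\mathbb P_1(h<u)$. Since $T=\tau e^{-S}$ and $P\le I$, it follows that, for every $A>0$,
$$\operatorname{tr}\big(Pe^{-S}1_{[-A,\infty)}(S)\big)\ge\operatorname{tr}\big(e^{-S}1_{[-A,0)}(S)\big).\tag{5.8}$$
Take $A=v_0$. The right side is $\gtrsim N$ by Lemma 6(ii). On the left, apply (5.7) for each integer $v\ge-v_0$ with $y=y_1e^{(v+v_0)/2}$, where $y_1\ge y_0$. This gives
$$N\lesssim\sum_{v\ge-v_0}e^{-v}\operatorname{tr}(P\Pi_v)\lesssim n\theta y_1+N/y_1^2.$$
Choosing a large constant $y_1$ yields $n\gtrsim N/\theta$. □

**COROLLARY 1.** *Let $K$ satisfy* (H), *fix $0<\varepsilon\le1/2$, and let $q$ be as in* (1.1). *Then, with constants depending on $K$ and $\varepsilon$,*
$$n^{\rm std}(\varepsilon,d)=\Theta\big(\exp(ad+\sigma q\sqrt d)\big)\qquad\text{as }d\to\infty.$$

**PROOF.** By (4.1) and the Berry–Esseen theorem, $u=ad+\sigma q\sqrt d+O(1)$. By (4.5), $d\,\mathcal I=O(1)$. Since $e^{\beta u}\zeta(\beta)^d=e^{u-d\mathcal I}$, formula (4.4) gives $N=\Theta(e^u/\sqrt d)$. Apply Theorem 1. □

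To obtain the exact constant, we choose $\Psi$ so that $\Psi^2$ has nearly geometric weights. We also use the fact that the operator $G$ in Lemma 1 can be made small on the bands under consideration.

**THEOREM 2.** *Let $K$ satisfy* (H). *If $\varepsilon\to0$ and $d\to\infty$ with $\log(1/\varepsilon)=o(d)$, then*
$$\frac{n^{\rm std}(\varepsilon,d)}{n^{\rm all}(\varepsilon,d)}\sim\frac\sigma2\sqrt{\frac d{\log(1/\varepsilon)}}.$$

**PROOF.** By Lemma 7, the assertion is that $n^{\rm std}\sim N/\theta$.

*Upper bound.* Fix $x>1$ and $\delta>0$, and take $\kappa=\tau/x$ in (5.6). Lemmas 6(i) and 7 give
$$\frac{\kappa\bar n-t_N}{\tau N}\to\int_{-\infty}^0\frac{e^v\,dv}{x+e^v}-\int_0^\infty\frac{x\,dv}{x+e^v}=-\log x.$$
Hence $\kappa\bar n=t_N\big(1-(\log x+o(1))\theta\big)$ and $\bar n\sim xN/\theta$. For $z=\delta N/\theta$ we have $\bar n/z^2=o(\theta)$, because $N\to\infty$. Lemma 2 shows that $n^{\rm std}\le(x+\delta+o(1))N/\theta$. Let $x\to1$ and $\delta\to0$.

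*Lower bound.* Take designs with $n=n^{\rm std}(\varepsilon,d)$ points and error at most $\varepsilon$. By Theorem 1, we may pass to a subsequence along which $n\theta/N\to x\in(0,\infty)$. We must show that $x\ge1$.

Fix an integer $A\ge1$ and $0<\delta<1$. On $[-A,A)$ split $e^{-v/2}$ into
$$b_0(v)=e^{-v/2}\frac x{x+e^v},\qquad b_1(v)=e^{-v/2}\frac{e^v}{x+e^v},$$
and let both functions vanish elsewhere. Choose $b\in\mathcal B$ with $b\ge b_1^2$ and $\int b\le\int b_1^2+\delta$. Choose $s_0$ as in (3.5). Since $\theta\sqrt d\to\infty$, there are numbers $\eta$ and integers $R$ with
$$\eta\sqrt d\to\infty,\qquad R\theta\to\infty,\qquad R\eta\to0.$$
Let $F$ be given by Proposition 1.

Define a probability distribution $(\pi_s)$ on $\mathbb N_0$ by
$$\sum_s\pi_sz^s=\Big(\frac{1-1/\gamma}{1-z/\gamma}\Big)^{1/2}.$$
Then $(\pi*\pi)_s=(1-1/\gamma)\gamma^{-s}$, and $1-1/\gamma\sim\nu\theta$ by Lemma 4. The mass of $\pi$ outside $[s_0,R)$ is at most $s_0(1-1/\gamma)^{1/2}+\gamma^{-R}$, which tends to zero.

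Let $\Psi$ be the average of $\Phi^s$ under $\pi$ conditioned on $s_0\le s<R$, and put $\Gamma=Fb_1(S)$. By (5.2), eventually
$$\Psi^2(\Gamma\Gamma^*)\le\theta G,\qquad\text{where }G=\nu Ff_{s_0}(S)F^*+\delta I.$$
Lemma 1 gives $P\Gamma=PG^{1/2}X$ with $\|X\|_{\rm HS}^2\le n\theta$. By (5.1), $\|\Gamma-b_1(S)\|_{\rm HS}=o(\sqrt N)$. Therefore
$$\begin{aligned}
\operatorname{tr}\big(Pe^{-S}1_{[-A,A)}(S)\big)&=\|P(b_0(S)+b_1(S))\|_{\rm HS}^2\\
&\le\|b_0(S)+G^{1/2}X\|_{\rm HS}^2+o(N)\\
&\le\|b_0(S)\|_{\rm HS}^2+\|G\|\,n\theta+2\|G^{1/2}b_0(S)\|_{\rm HS}\sqrt{n\theta}+o(N).
\end{aligned}$$
By (3.5) and (5.1),
$$\|G\|\le\int b_1^2+3\delta,\qquad\|G^{1/2}b_0(S)\|_{\rm HS}^2\le2\delta\|b_0(S)\|_{\rm HS}^2+o(N).$$
Divide by $N$, use Lemma 7, and then let $\delta\to0$. We obtain
$$\begin{aligned}
\limsup\frac1N\operatorname{tr}\big(Pe^{-S}1_{[-A,A)}(S)\big)&\le\int\big(e^vb_0^2+xb_1^2\big)\,dv\\
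&=\int_{-A}^A\frac{x\,dv}{x+e^v}\le A+\log(x+e^{-A}).
\end{aligned}$$

The remaining bands contribute little. Indeed, (5.7) with $y=y_0e^{v/2}$ gives
$$\sum_{v\ge A}e^{-v}\operatorname{tr}(P\Pi_v)\lesssim Ne^{-A/2}.$$
The right side of (5.8) is $(A+o(1))N$ by Lemma 7. Hence $\log(x+e^{-A})\ge-Ce^{-A/2}$. Letting $A\to\infty$ gives $x\ge1$. □

**REMARK 1.** Our theorems compare sample sizes at the same error. If the error may be doubled, the loss is bounded for every kernel. Indeed, Lemma 2 with $\kappa=\varepsilon^2/N$ and $z=2N$ gives
$$n^{\rm std}(2\varepsilon,d)\le4\,n^{\rm all}(\varepsilon,d).$$
Theorem 1 shows that no bound of this form with a constant independent of $d$ holds with $\varepsilon$ in place of $2\varepsilon$, even for the Wiener sheet.

**REMARK 2.** The lower bounds cannot be derived from the eigenvalues alone. Let $\phi_i$ be $L_2$-normalized hat functions on disjoint intervals with lengths proportional to $i^{-3/2}$. The kernel $\sum_i\mu_i\phi_i(s)\phi_i(t)$ is continuous and has the same nonzero eigenvalues as $K$. Each Karhunen–Loève coefficient of its tensor power is a multiple of one point sample, so $n^{\rm std}=n^{\rm all}$.

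**REMARK 3.** The initial conditions in (H) ensure that smooth functions of compact support are multipliers of $H(K)$. Without them this may fail for $r\ge1$, as Example 1 of RWW shows, and we make no claim for such kernels. We also leave open the asymptotic constant in Corollary 1.

## 6. Gaussian random fields

Suppose in addition that $Y$ is Gaussian. For a fixed design, the conditional mean is linear, so nonlinear estimators give no improvement. By Wasilkowski and Woźniakowski (1984), choosing a fixed number of observations sequentially does not reduce the minimal error either. Under (H), Theorems 1 and 2 and Corollary 1 therefore hold for arbitrary measurable estimators and for sequential designs of fixed size. Designs with a random number of observations are not covered.
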